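# Trace Width: Bayesian Inference via Cancellation

Claude

*Autonomous unpublished manuscript*

## Abstract

When the CPTs of a Bayesian network are decision trees, the variables relevant to a query change with the context. We introduce **trace width**, the largest treewidth of the part of the moral graph used by one recursive evaluation of the query, where every recursive call may take any branch of its tree. Trace width never exceeds treewidth, and it can be constant when treewidth is linear in the number of variables. Given a network of size $N$ and a bound $w$ on the trace width of a query variable, we compute the distribution of that variable exactly in time $\exp\exp O(\sqrt{\log N\cdot\log(w\log N)})$. This is $2^{N^{o(1)}}$ whenever $w=N^{o(1)}$. If no variable can be called more than $r$ times in one evaluation, the time is $N^{(rw)^{O(1)}}$. No variable ordering has to be supplied. The freedom of the calls is essential: if we bound only the evaluations that take a single branch for each variable, inference is #P-hard at width four.

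## 1 Introduction

Trace width is a measure of the difficulty of a query that allows every context its own elimination ordering. It is motivated by the Value Elimination algorithm of Bacchus, Dalmao, & Pitassi (2003). They argue that branching is valuable because it creates subproblems of different structure, each of which can be treated in its own way. They also observe that context specific structure can make variables barren during search, so that different contexts may leave entirely different networks.

Their general guarantees, however, are those of static orderings (see also Bacchus, Dalmao, & Pitassi 2009). This leaves a basic question. *If every context leaves a network of small treewidth, is inference easy?* There may be exponentially many contexts, with no good ordering in common.

We answer this question at the scale of subexponential time, for networks whose conditional probability tables (CPTs) are decision trees. Evaluate the query variable recursively: walk down its tree, and call each parent that is tested on the way. The part of the moral graph used by these calls is a *trace*. The answer depends on which traces are required to have small treewidth.

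1. If different calls to a variable may take different branches, a known bound of $N^{o(1)}$ on the treewidth of all traces gives exact inference in time $2^{N^{o(1)}}$ (Theorem 1).
2. If that bound and the number of calls to each variable are both constant, the time is polynomial (Theorem 2).
3. If we bound only the traces in which all calls to a variable take the same branch, inference is #P-hard at treewidth four (Theorem 3).

Evidence must be folded into the query variable, and the width is measured afterwards. The general bound in the first result is not polynomial, even for constant width.

Networks of small treewidth have small trace width, but so do many others. Take any directed acyclic graph, and let each variable consult a private random selector and then the one parent it selects. The conjunction of $k$ observations has trace width $O(k)$, since a trace is built from $k$ directed paths. As another example, let a single chain of such choices also read shared root variables. If on every path the repeated reads are nested like parentheses, the trace width is constant, although different paths may read the roots in unrelated orders.

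Context specific independence was studied by Boutilier *et al.* (1996) and Poole & Zhang (2003), and lazy evaluation by Koller, McAllester, & Pfeffer (1997). The closest general guarantees that we know of require a decomposition of the whole model. Examples are bounded circuit treewidth (Amarilli *et al.* 2020), decomposable circuits (Poon & Domingos 2011), and products of suitably structured circuits (Zhang *et al.* 2025). We know of no earlier $2^{N^{o(1)}}$ bound under our hypothesis, even for constant width.

Two other results are close in spirit. Madhusudan & Parlato (2011) decide emptiness for automata whose runs have bounded treewidth. Our additional difficulty is that calls which happen to reach the same variable must share its value. Curticapean, Dell, & Marx (2017) count injective images of a fixed graph by inclusion-exclusion over its quotients. We use the same kind of cancellation, but for exponentially many graphs of unbounded size.

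Section 2 develops the algorithm in stages. Section 3 proves the time bounds and the hardness results.

## 2 The Algorithm

The input is a Bayesian network with $n$ finite valued variables, and an assignment $Q=q$ whose probability is wanted. Each CPT is a decision tree over the parents, with a rational distribution at every leaf. No branch tests a variable twice, and a parent that is never tested is not counted as a parent. We delete every variable other than $Q$ and its ancestors. Let $N\ge4$ be the input length and $L=\lceil\log_2N\rceil$.

A conjunction of observations can be expressed as $Q=q$ by adding deterministic AND variables. A posterior probability is the ratio of two such queries.

### 2.1 Runs and Traces

A **run** is a rooted tree labeled by variables, with root label $Q$. At each node, one branch of the decision tree of its label is chosen, and the node has one child for each variable tested on that branch. The choices at different nodes are unconstrained.

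The **trace** of a run is the graph on its labels in which the label of each node and the labels of its children form a clique. The **trace width** is the maximum treewidth of a trace. Every trace is a subgraph of the moral graph, so trace width is at most treewidth.

Throughout this section we are given a bound $w$ on the trace width, with $1\le w\le N$. Every branch occurs in some run, so every branch tests at most $w$ variables.

A **partial run** is a labeled rooted tree, with any root label, in which the children of each node have distinct labels that are all tested on one branch of that node's CPT. Every partial run is a subtree of a run: add a chain of calls from $Q$ and supply the missing children. Since the network is acyclic, the labels on any downward path are distinct.

### 2.2 Diagrams and Cancellation

A **row** for a variable $V$ consists of a branch of its tree and a value $v$. Its weight is the probability of $v$ at the leaf of that branch. Its **requests** are the assignments along the branch, in order.

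A **diagram** is a rooted directed graph with at most $n$ nodes, each labeled by a row, such that:

- the root has a row for $Q$ with value $q$;
- for each request $Y=y$, a node has one arc to a node whose row is for $Y$ with value $y$, and it has no other arcs;
- every node is reachable from the root.

Isomorphic diagrams are identified. The weight $\mathrm{wt}(D)$ is the product of the weights of the rows at the nodes. Let $\mathrm{Dup}(D)$ be the set of unordered pairs of nodes that have the same variable. We call $D$ **proper** if this set is empty. Proper diagrams correspond to the self-supporting instantiations of Milch *et al.* (2005).

PROPOSITION 1 *If a set $\mathcal C$ of diagrams contains all proper diagrams, then*
$$Pr(Q=q)=\sum_{D\in\mathcal C}\ \sum_{J\subseteq \mathrm{Dup}(D)}(-1)^{|J|}\,\mathrm{wt}(D).\tag{1}$$

**Proof.** The inner sum vanishes unless $D$ is proper. A complete instantiation with $Q=q$ agrees with exactly one proper diagram, obtained by following from $Q$ the branches that it selects.

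Fix the variables of a proper diagram $D$ to their values in $D$. Their CPTs become constants with product $\mathrm{wt}(D)$. The other variables are now barren, and summing them out in reverse topological order gives one. So the instantiations that agree with $D$ have total probability $\mathrm{wt}(D)$. ∎

We call the pairs in $J$ **marks**. The advantage of (1) is that it never requires two nodes to have different variables. Its disadvantage is that a marked diagram can have large treewidth when one variable occurs many times. We therefore want an easily recognized set $\mathcal C$ in which no variable occurs very often.

### 2.3 Detecting Widely Repeated Variables

Remembering all the variables in part of a diagram would take exponentially many states. We show that small trace width allows widespread repetition to be detected with a few counters.

A **scheme** is an ordered rooted tree whose nodes, called **parts**, are labeled by variables and have at most $w$ children each. A **realization** of a scheme is a partial run partitioned into connected subtrees, one for each part. Contracting these subtrees must give the scheme as a rooted tree, and the top node of each subtree must carry the label of its part.

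Realizations can be mixed. If we take the subtree for each part from any realization we like, the subtrees fit together into a new realization, because every node keeps the labels of its children.

A **test** is a nonnegative weight function $\nu$ on the variables, with total weight $\|\nu\|$. Let $\nu(R)$ be the sum of $\nu$ over the labels of the nodes of $R$, counted with multiplicity. We say that $R$ **passes** if $\nu(R)\le\|\nu\|$. A realization with distinct labels passes every test.

LEMMA 2 *There is an integer $K=(wL)^{O(1)}$ with the following property. Given a scheme with $s\le N$ parts, we can compute in time $2^{O(s+w)}N^{O(1)}$ a list of $(sL)^{O(1)}$ tests, with values in $\{0,\ldots,N\}$, such that every realization in which some variable occurs in at least $K$ parts fails one of them.*

**Proof.** Set
$$\eta=\frac1{36L},\quad x=2(L+7)(w+1),\quad t=\frac{x(L+w+1)+3}{\eta},\quad K=32t^2 .$$

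A *target* is a pair $(V,I)$, where $I$ is a set of $K$ parts and some realization contains $V$ in every part of $I$. Such a realization *meets* the target. Choose one occurrence of $V$ in each part of $I$, and keep only these nodes, the top nodes of all parts, and their ancestors. The result still meets the target and has at most $2s$ leaves. Call a realization with at most $2s$ leaves *lean*. There are finitely many lean realizations, and each contains any variable at most $2s$ times.

For $\|\nu\|=1$, the *cost* of a target is the minimum of $\nu(R)$ over the realizations that meet it. It is attained by a lean realization and is at most $2s$.

For a nonempty set $\mathcal T$ of targets and a set $A$ of parts, write
$$\mathcal T(A,\kappa)=\{(V,I)\in\mathcal T:|I\cap A|\ge\kappa\}.$$

*Claim. There are $A$, $\kappa$ and $\nu$ such that $|\mathcal T(A,\kappa)|\ge|\mathcal T|/s^4$ and the average cost over $\mathcal T(A,\kappa)$ exceeds 3.*

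The proof cuts $A$ repeatedly, in the manner of a well-linked decomposition (Chekuri, Khanna, & Shepherd 2005). Begin with $A$ equal to the set of all parts and $\kappa=K$. Suppose that $\kappa\ge K/2$ and that no $\nu$ gives average cost above 3.

By the minimax theorem, we can choose a random lean realization $R$ for each target so that the following holds. When the target is uniform in $\mathcal T(A,\kappa)$, every variable occurs at most 3 times in $R$ in expectation. A *sample* consists of such a random target $(V,I)$, its realization $R$, and two independent uniform parts $p,p'\in I\cap A$. Draw $t$ independent samples. For every part $p$, also draw an independent realization $R_p$ distributed as $R$.

A *division* is a partition $(X,A_0,A_1)$ of the parts, with $|X|\le x$ and no edge of the scheme between $A_0$ and $A_1$. A sample *crosses* it if $p\in A_0$ and $p'\in A_1$. Consider three events.

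**(a)** The $2t$ sampled parts are distinct.

Any two of them coincide with probability at most $2/K$. So (a) fails with probability at most $4t^2/K=1/8$.

**(b)** For every variable $U$ we have $Z_U<L+7$. Here $Z_U$ counts the samples whose realization contains $U$ at $p$ or $p'$, together with the parts $p$ at which $R_p$ contains $U$.

Each $Z_U$ is a sum of independent indicators, with mean at most $12t/K+3<3.4$. Hence $E[2^{Z_U}]\le e^{3.4}<32$. By Markov's inequality and a union bound over $U$, (b) fails with probability at most $1/4$.

**(c)** Every division that a sample crosses with probability at least $\eta$ is crossed by one of the $t$ samples.

Removing $X$ leaves at most $xw+1$ components, so there are at most $2^{x(L+w+1)+1}$ divisions. Each division in question is missed with probability at most $e^{-\eta t}$. So (c) fails with probability at most $1/4$.

Fix an outcome in which all three events hold. Form a mixed realization, taking each sampled pair of parts from the realization of its sample, and every other part $p$ from $R_p$. By (b), each variable occurs in at most $2(L+7)$ parts.

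Extend the mixed realization to a run, and take a tree decomposition of its trace of width at most $w$. Replace each bag by the set of parts that contain one of its variables. The labels in a part are connected in the trace, so the bags containing that part are connected. Adjacent parts share a bag. The two parts of a sample also share a bag, since they contain a common variable. We thus have a tree decomposition, with bags of size at most $x$, of the scheme with the sampled pairs added as edges.

Some bag $X$ leaves components that each contain at most half of $A$. Group them into sides $A_0,A_1$, each containing at most two thirds of $A$. No sample crosses this division. By (c),
$$E[\alpha_0\alpha_1]<\eta,\qquad\text{where }\ \alpha_j=\frac{|I\cap A\cap A_j|}{|I\cap A|}.$$
So at least half of the targets in $\mathcal T(A,\kappa)$ have $\alpha_0\alpha_1\le2\eta$. Also $\alpha_0+\alpha_1\ge1-x/\kappa\ge1-\eta$. For these targets the larger fraction is at least $1/4$, so the smaller is at most $8\eta$, and the larger is in fact at least $1-9\eta$. For some $j$, therefore,
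$$|\mathcal T(A\cap A_j,(1-9\eta)\kappa)|\ge\tfrac14|\mathcal T(A,\kappa)|.$$

Replace $(A,\kappa)$ by this new pair and repeat. During the first $2L$ steps, $\kappa\ge(1-18L\eta)K=K/2$. The set of targets stays nonempty, so $|A|\ge\kappa>1$. But after $i$ steps $|A|\le(2/3)^is$. The process must therefore stop after fewer than $\log_{3/2}s$ steps, having kept at least a fraction $4^{-\log_{3/2}s}\ge s^{-4}$ of the targets. This proves the claim.

Costs are at most $2s$. So the function $\nu$ of the claim gives cost at least 2 to a fraction at least $1/(2s^5)$ of $\mathcal T$. Start with all targets, of which there are at most $N2^s$. Find such a $\nu$, discard the targets of cost at least 2, and repeat. After $O(s^5(s+L))$ rounds no target remains. For each $\nu$ found, output $\nu'=\lceil N\nu\rceil$. Then $\|\nu'\|<2N$, whereas $\nu'(R)\ge2N$ for every $R$ that meets a target discarded by $\nu$.

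It remains to bound the time. Since realizations can be mixed, a cheapest one can be found part by part. Each part has at most $w+1$ obligations: to supply a parent for the top node of each child part, and possibly to contain $V$. Dynamic programming over a root label and a subset of the obligations takes time $2^{O(w)}N^{O(1)}$. It also identifies the targets.

For fixed $A$ and integer $\kappa$, maximizing the average cost is a linear program. It has unknowns $\nu$ and one unknown $y$ per target, with a constraint $y\le\nu(R)$ for every lean $R$ meeting that target. The dynamic program is a separation oracle, so the ellipsoid method applies (Grötschel, Lovász, & Schrijver 1988). In each round we try all pairs $(A,\kappa)$ and keep the solution that discards the most targets. ∎

### 2.4 Limiting the Number of Copies

We now apply these tests at several scales. Traverse a diagram depth first, following requests in order. This gives a spanning tree $T$, which is a partial run, and a preorder numbering of the nodes starting at zero.

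Fix an integer $b\ge2$, and let $h$ be the least positive integer with $b^h\ge n$. For $0\le\ell\le h$, let $Y_\ell$ consist of the nodes numbered by multiples of $b^{h-\ell}$, together with their lowest common ancestors in $T$. These sets increase with $\ell$. The set $Y_0$ contains only the root, and $Y_h$ contains every node.

A **piece of level $\ell$** is a component of $T-Y_\ell$. At most one tree edge leads down out of a piece, since otherwise the piece would contain the lowest common ancestor of two nodes of $Y_\ell$. A piece $P$ therefore occupies at most two intervals of numbers, neither containing a multiple of $b^{h-\ell}$. So it contains fewer than $2b$ multiples of $b^{h-\ell-1}$. Every node of $P\cap Y_{\ell+1}$ lies in the closure, under lowest common ancestors, of these multiples and the node just below $P$. Thus $|P\cap Y_{\ell+1}|\le4b$.

Partition $P$ into its single nodes in $Y_{\ell+1}$ and its pieces of level $\ell+1$. This makes $P$ a realization of a scheme $\sigma(P)$, ordered by the numbering, with at most
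$$s=\min\{n,\ 4b(w+1)+1\}$$
parts. Call a diagram **accepted** if each of its pieces $P$ passes the tests that Lemma 2 assigns to $\sigma(P)$.

LEMMA 3 *Every proper diagram is accepted. In an accepted diagram, each variable occurs at most $M=wK^h$ times.*

**Proof.** The pieces of a proper diagram have distinct labels, so they pass all tests. In an accepted diagram, a variable occurs in fewer than $K$ parts of any piece. By downward induction on $\ell$, it occurs at most $K^{h-\ell}$ times in a piece of level $\ell$. There are at most $w$ pieces of level zero, and $Q$ occurs only at the root. ∎

### 2.5 Summing without a Common Decomposition

The next stage sums over many graphs, each with its own decomposition. The difficulty is to count every graph exactly once.

A **local system** has slots $0,\ldots,m-1$, each with a list of weighted **records**. A record lists a set of **links**. A link consists of two distinct slots, one of which is the record's own, and a tag. Every record lists an untagged link to each numerically adjacent slot. We call these *path links*.

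A **configuration** chooses one record per slot so that every listed link is listed at both ends. Its weight is the product of the weights of its records. It has **carving width** at most $k$ if there is a rooted binary tree, with the slots as leaves, such that at most $k$ links leave the set of slots below any node.

LEMMA 4 *Suppose that a local system has $\rho\ge2$ records, and that all its configurations have carving width at most a given $k\ge1$. Their total weight can be computed in $2^{O(k^3)}\rho^{O(k)}$ operations.*

Decompositions that finite automata can verify are known from Bojańczyk & Pilipczuk (2016), but we need an explicit dependence on $k$. We adapt the splitting rule of Robertson & Seymour (1995), and describe cuts by matroids as in Kratsch & Wahlström (2020).

**Proof.** Discard all records with more than $k$ links. A *fragment* chooses records for a nonempty set $U$ of slots, consistently on the links inside $U$. Its *boundary* $\partial$ is the set of listed links that leave $U$. Each boundary link has an inner end in $U$.

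For $\alpha:\partial\to\{-2,-1,1\}$ and $Z\subseteq U$, define $c(\alpha,Z)$ as the sum of:

- the number of links between $Z$ and $U\setminus Z$;
- one for each positive boundary link whose inner end is outside $Z$;
- $|\alpha(e)|$ for each negative bound link $e$ whose inner end is in $Z$.

The *profile* of the fragment is the function $f(\alpha)=\min_Zc(\alpha,Z)$. Its *signature* is $(U,\partial,f)$. For $E\subseteq\partial$, let $\alpha_E$ be $1$ on $E$ and $-1$ elsewhere.

*A canonical split.* Suppose $|U|\ge2$ and $|\partial|\le4k$. We split $U$ into $U_1$ and $U_2$ as follows.

1. If $|\partial|\le3k$, then $U_1$ consists of the least slot of $U$.
2. Otherwise take the first $E$, in a fixed order on sets of links, with $f(\alpha_E)<\min(|E|,|\partial\setminus E|)$. Let $U_1$ be the least minimizer of $c(\alpha_E,\cdot)$ under inclusion. It is unique because this function is submodular.

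In the first case both new boundaries have size at most $4k$. In the second, neither $\emptyset$ nor $U$ is a minimizer. The new boundaries have sizes at most $f(\alpha_E)+|E|$ and $f(\alpha_E)+|\partial\setminus E|$, both less than $|\partial|$.

A suitable $E$ exists whenever the fragment belongs to a configuration. Give each slot of $U$ one unit of mass per boundary link, so that no slot has mass above $k<|\partial|/3$. In a tree witnessing the carving width, descend to the heavier child until the mass is at most $2|\partial|/3$. The resulting set of slots and its complement both have mass above $k$, and at most $k$ links join them. The boundary links with inner end in this set form a suitable $E$.

Hence canonical splitting reduces every configuration to single slots, in exactly one way.

*Signatures compose.* Two fragments on disjoint sets $U_1,U_2$ fit together exactly when they list the same links between these sets. The profile of their union is
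$$f(\alpha)=\min_\beta\,[f_1(\alpha,\beta)+f_2(\alpha,\beta)],$$
where $\beta$ assigns $\pm1$ to the shared links and $\alpha$ is restricted to the appropriate boundary. Indeed, the best sign charges a shared link one if its ends are separated, and zero otherwise.

*Signatures determine whether a split is canonical.* This is immediate in the first case. In the second, $f$ determines $E$, and the boundaries determine $c(\alpha_E,U_1)$. So we can check that $U_1$ is a minimizer. It remains to check that no proper subset of $U_1$ is one.

Let $\gamma$ be $1$ on the boundary links of $U_1$ that lie in $E$, and $-1$ on its other boundary links. On subsets of $U_1$, the functions $c(\alpha_E,\cdot)$ and $c_1(\gamma,\cdot)$ differ by a constant. Suppose $Z\subsetneq U_1$ contains the inner ends of all negative links. Then $c_1(\gamma,Z)-c_1(\gamma,U_1)$ is the number of links leaving $U_1\setminus Z$, which is positive because of the path links. So a smaller minimizer exists exactly when some minimizer omits the inner end of a negative link $e$. This happens exactly when changing $\gamma(e)$ to $-2$ leaves $f_1(\gamma)$ unchanged.

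*There are few signatures.* There are at most $(k\rho+1)^{4k}$ boundaries. The path links in a boundary determine $U$ up to complement.

To count profiles, form a digraph whose vertices are the internal links, together with one source and two sinks placed at the inner end of each boundary link. Draw an arc from every source or internal link to every internal link or sink with which it shares a slot. By Menger's theorem, $f(\alpha)$ is the maximum number of vertex disjoint paths from $S_\alpha$ to $T_\alpha$. Here $S_\alpha$ contains the sources of the positive links, and $T_\alpha$ contains $|\alpha(e)|$ sinks of each negative link $e$.

The sets of sources and sinks that can be reached by disjoint paths from the set $S$ of all sources form a matroid, called a gammoid, on at most $12k$ elements. It determines the profile, since
$$f(\alpha)=\mathrm{rank}\big((S\setminus S_\alpha)\cup T_\alpha\big)-|S\setminus S_\alpha|.$$
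Every gammoid is representable over a field (Mason 1972). For $d\ge12$, there are at most $2^{d^3/4}$ representable matroids on $d$ labeled elements (Nelson 2018, Theorem 1.1). So each boundary has $2^{O(k^3)}$ possible profiles.

*The computation.* For each signature that arises, store the total weight of the fragments with that signature that canonical splitting reduces to single slots. Begin with single records and proceed by increasing $|U|$. For each ordered pair of signatures that fit together as a canonical split of a union with at most $4k$ boundary links, add the product of their weights to the entry for the union. Each fragment is counted once, because its split is unique. The entry for the set of all slots is the answer. ∎

### 2.6 Marked Diagrams as Configurations

LEMMA 5 *For each $m\le n$, there is a local system whose configurations correspond bijectively to the pairs $(D,J)$, where $D$ is an accepted diagram with $m$ nodes and $J\subseteq\mathrm{Dup}(D)$. The configuration for $(D,J)$ has weight $(-1)^{|J|}\mathrm{wt}(D)$ and carving width $O(M^2w^4)$. The system can be constructed in time $2^{(bwLM)^{O(1)}}$.*

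**Proof.** Slot $i$ represents node $i$. Its record gives its row, the last number in its subtree of $T$, the head of each outgoing arc, and which of these arcs belong to $T$. Besides the path links, it has three kinds of links.

*Tree links.* A tree arc is tagged with the assignment at its head and the interval of numbers in the head's subtree. Each record requires the intervals of its children to partition, in order, the remainder of its own interval. The root has the full interval and the assignment $Q=q$. Every other node has exactly one link to a parent. The head of a non-tree arc must be no greater than the last number used before that request, and the record determines this number. These conditions say exactly that $T$ and the numbering come from the depth first traversal.

*Chain links.* Suppose the non-tree arcs into $u$ come from $i_1<\cdots<i_d$. We represent them by links $ui_1,\ i_1i_2,\ldots,i_{d-1}i_d$, all tagged with $u$ and its assignment. A record may start at most one chain for its own node. For each non-tree request it lists exactly one incoming link with the appropriate tag, from the head or from a smaller slot, and at most one outgoing link, to a larger slot. Following incoming links must end at $u$, and chains cannot branch. So the sorted chain is the only possibility.

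*Mark links.* Each mark is a link tagged with the common variable. A record lists fewer than $M$ marks, which by Lemma 3 excludes no pair $(D,J)$. The weight of a record is the weight of its row, multiplied by $-1$ for each mark leading to a larger slot.

To enforce acceptance, we extend the tags of the tree links. A record determines whether its node lies in $Y_\ell$: either its number is a multiple of $b^{h-\ell}$, or the intervals of two of its children contain such multiples. For each piece $P$ containing $i$, the tree link into $i$ carries:

1. the scheme $\sigma(P)$;
2. the scheme induced on the nodes of $P$ in the subtree of $i$;
3. for each test of $\sigma(P)$, its sum over those nodes.

The first item is copied unchanged within the piece. Each record computes the other two from its own variable and the tags of its children. The parent of the top node of $P$ checks that the two schemes agree and that all tests are passed. These items are uniquely determined by $D$, so we have the stated bijection.

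A tag has $(bwL)^{O(1)}$ bits, and a record has $O(w+M)$ links. There are $N^{O(s)}$ schemes to which Lemma 2 must be applied. This gives the construction time.

For the width, unfold $D$ into a run, and take a tree decomposition of its trace of width at most $w$. Replace each variable by all its nodes in $D$. The bags now have size at most $B=M(w+1)$, and they cover every arc and every mark. Make the decomposition binary, with a separate leaf assigned to each node of $D$ and containing that node. Let $U$ be the set of nodes assigned to the leaves below a bag $X$. Every arc or mark between $U$ and its complement has an end in $X$.

Put $a=B(w+1)$. At most $BM$ marks and at most $a$ tree links leave $U$. If a path link $\{i,i+1\}$ leaves $U$, then so does some tree link on the path in $T$ between its ends. The subtree below that link is an interval containing exactly one of $i$ and $i+1$. So at most $2a$ path links leave $U$.

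If the chain of $u$ has members on both sides, then $u$ lies in $X$ or is the head of an arc from $X$. There are at most $a$ such chains. Apart from the first, the links of a chain span non-overlapping intervals, and each one that leaves $U$ spans a path link that does. Each chain therefore contributes at most $2a+1$ links. The total is at most $BM+3a+a(2a+1)=O(M^2w^4)$. ∎

## 3 Performance Guarantees

The complete algorithm computes the tests, builds the systems of Lemma 5 for $m=1,\ldots,n$, evaluates them by Lemma 4, and adds the results.

### 3.1 Arbitrary Networks of Small Trace Width

THEOREM 1 *Given a Bayesian network of size $N$ with decision tree CPTs, an assignment $Q=q$, and a bound $1\le w\le N$ on the trace width of $Q$, we can compute $Pr(Q=q)$ exactly and deterministically in time*
$$\exp\exp O\Big(\sqrt{\log N\cdot\log(w\log N)}\Big).$$
*In particular, the time is $2^{N^{o(1)}}$ if $w=N^{o(1)}$.*

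**Proof.** By Lemma 3, we may take the accepted diagrams for $\mathcal C$ in Proposition 1. Lemmas 4 and 5 evaluate (1) in $2^{(bwLM)^{O(1)}}$ operations. Each intermediate weight is a signed sum of at most $\rho^n$ products of at most $n$ input probabilities. Its length is polynomial in $N$ and $\log\rho$, so the same bound holds for bit operations.

Choose $\log_2b=\lceil\sqrt{L\log_2K}\rceil$. Since $h\le1+L/\log_2b$,
$$\log_2M\le\log_2w+\log_2K+\sqrt{L\log_2K}.$$
Finally, $\log K=O(\log(wL))=O(L)$. So $\log(bwLM)=O(\sqrt{L\log(wL)})$. ∎

### 3.2 Few Repeated Calls

THEOREM 2 *In the setting of Theorem 1, suppose we are also given a bound $r$ on the number of times any variable occurs in a run. Then $Pr(Q=q)$ can be computed in time $N^{(rw)^{O(1)}}$. This is polynomial for fixed $r$ and $w$, and quasipolynomial when both are polylogarithmic in $N$.*

**Proof.** The spanning tree of a diagram is a partial run, so no variable occurs more than $r$ times in any diagram. Take all diagrams for $\mathcal C$, and use the construction of Lemma 5 with $M=r$ and without the tests. Tags now have $O(L)$ bits, so there are $N^{O(w+r)}$ records. Apply Lemma 4 with $k=O(r^2w^4)$. ∎

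### 3.3 One Branch per Variable is Not Enough

Call a run **coherent** if all nodes with the same label choose the same branch. A complete instantiation selects a coherent run. Its trace is the moral graph that remains after inactive arcs and barren variables are removed. One might expect these to be the only traces that matter, but they are not.

THEOREM 3 *Computing $Pr(Q=q)$ is #P-hard for networks with decision tree CPTs and polynomial size domains in which every coherent run has a trace of treewidth at most four.*

**Proof.** Take a CNF formula with clauses $C_1,\ldots,C_m$, where $m\ge2$. We give each clause a walker that guesses an assignment. Neighboring walkers will collide if their guesses differ.

For each Boolean variable $x_k$ in turn, create one step $(k,j,a)$ for every $1\le j<m$ and $a\in\{0,1\}$. Number the steps $1,\ldots,\tau$. The network has variables $H_{t,i}$ for $0\le t\le\tau$, and $P_{t,i}$ and $S_t$ for $1\le t\le\tau$, where $1\le i\le m$. If step $t$ is $(k,j,a)$, their *options* are as follows.

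- $H_{t-1,i}$ has the option $P_{t,i}$, and also $S_t$ if $i\in\{j,j+1\}$.
- $P_{t,i}$ has the option $H_{t,i}$.
- $S_t$ has the options $H_{t,j}$ and $H_{t,j+1}$.

The decision tree of a variable with one option tests that option. The tree of a variable with two options tests a private fair coin and then the selected option.

Each variable $H$, $P$ or $S$ takes the value $\bot$ or a triple $(i,y,f)$. The triple records a walker $i$, its current bit $y$, and a flag $f$ saying whether $C_i$ is already satisfied. There are two kinds of *moves*.

1. From $H_{t-1,i}=(i,y,f)$, the walker moves to an option with value $(i,y',f')$. The bit $y'$ is arbitrary at the first step for $x_k$, and equals $y$ otherwise. We have $f'=1$ exactly when $f=1$ or $x_k=y'$ satisfies $C_i$. The option is $S_t$ if $i=j$ and $y'=a$, or if $i=j+1$ and $y'\ne a$. Otherwise it is $P_{t,i}$.
2. From $P_{t,i}$ or $S_t$, walker $i$ moves to $H_{t,i}$ with its triple unchanged.

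Let $\varepsilon=1/(8m)$. Suppose $V$ has $d$ options and its selected option $Y$ has value $z$. Give probability $d\varepsilon$ to every triple $v$ for which there is a move from $V=v$ to $Y=z$. The root $H_{\tau,i}$ gives probability $\varepsilon$ to each triple $(i,y,1)$. In all cases the remaining probability goes to $\bot$.

Finally, add deterministic variables $A_1,\ldots,A_m$. Here $A_i=1$ exactly when $H_{0,i}=(i,0,0)$ and, for $i>1$, $A_{i-1}=1$. Put $Q=A_m$.

A proper diagram of nonzero weight for $Q=1$ consists of one walk per clause, each ending with its flag set. The walks are disjoint, since a value names its walker. Walkers $j$ and $j+1$ both use $S_t$ at step $(k,j,a)$ exactly when their guesses for $x_k$ are $a$ and $1-a$. So the walks are disjoint exactly when all walkers guess the same assignment. Including its coins, each walk has weight $\varepsilon^{2\tau+1}$. Hence $Pr(Q=1)$ is $\varepsilon^{m(2\tau+1)}$ times the number of satisfying assignments.

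Now consider a coherent run. The selected options form a forest with leaves $H_{0,1},\ldots,H_{0,m}$, in which each node is selected by at most two others. Order each layer by $i$, placing $S_t$ between $P_{t,j}$ and $P_{t,j+1}$. Selection weakly preserves this order, so the leaves leading to any node form an interval. Add dummy nodes to join the forest into one binary tree with the same property.

For a node $u$ with interval $[i,j]$, create a bag containing $u$, the next node toward the root, $A_{i-1}$ and $A_j$. If two intervals $[i,\ell]$ and $[\ell+1,j]$ merge at $u$, add $A_\ell$. Omit $A_0$ and the dummy nodes from the bags. The bags containing any $A_\ell$ form a path, and the bag of leaf $i$ covers the clique of $A_i$. For each coin, attach a bag containing the coin, its variable, and the selected option. This is a tree decomposition of the trace with bags of size at most five. ∎

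### 3.4 A Dichotomy

Among conditions on traces that are closed under taking minors, bounded treewidth is the dividing line.

COROLLARY 4 *Fix a minor-closed class of graphs, and consider the queries, in networks with decision tree CPTs, whose traces all lie in this class. If the class omits a planar graph, inference takes time $\exp\exp O(\sqrt{\log N\log\log N})$. Otherwise it is #P-hard.*

**Proof.** Graphs that exclude a fixed planar minor have bounded treewidth (Robertson & Seymour 1986). So Theorem 1 gives the first statement.

For the second, draw a Boolean circuit of fan-in two with all wires directed upward. Replace each crossing of wires $u,v$ by the planar gadget that computes $z=u\oplus v$ and then $z\oplus u$ and $z\oplus v$. Insert a copy gate on every wire just before its head. Regard the inputs as fair coins and the gates as deterministic variables. The two parents of each binary gate can be joined next to that gate, so the moral graph, and hence every trace, is planar. The probability that the output is true determines the number of satisfying inputs. ∎

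## 4 Conclusions

For networks with decision tree CPTs, a bound of $N^{o(1)}$ on the treewidth of every trace suffices for exact inference in time $2^{N^{o(1)}}$. The traces need not share an ordering, and their union may have large treewidth. The bound must cover incoherent runs as well, since a small relevant network in every complete context does not by itself make inference easier.

The algorithm uses subtraction, and we do not claim that any variable ordering gives Value Elimination the same guarantee. Its constants are also far too large for practical use. The main open question is whether constant trace width gives polynomial time without a bound on the number of repeated calls.
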